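# A converse to moment convergence of bootstrap M-estimators

Claude

*Autonomous unpublished manuscript*

**Summary:** Kato (2011) derived the consistency of bootstrap moments of a $\sqrt n$-consistent M-estimator from the consistency of the bootstrap distribution. We show that this premise cannot be weakened and that the conclusion does not extend to other polynomial rates. We assume growth, envelope and entropy conditions close to his, together with a separation condition on the criterion functions. Suppose that the bootstrap variance of a contrast is asymptotically nonrandom, or that this holds for one bootstrap moment in the range allowed by the envelope (of even order if the rate is $n$ or faster). Then the contrast is asymptotically linear and its bootstrap distribution is consistent. At a rate $n^\gamma$ with $\gamma\ne1/2$, the contrast must be degenerate. The sample sizes at which a moment is stable while the normal approximation is wrong by a fixed amount have logarithmic density zero, and an example shows that this bound is optimal. We apply the results to quantile regression and the maximum score estimator.

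AMS 2020 subject classification: 62F40, 62E20, 60G15

Key words and phrases: Asymptotic linearity, bootstrap, cube root asymptotics, M-estimator, moment convergence

## 1 Introduction

A consistent bootstrap distribution need not have consistent moments (Ghosh et al., 1984). For M-estimators with possibly non-smooth criteria, Kato (2011) supplied the missing uniform integrability, and so justified bootstrap standard errors in quantile regression. His result has two restrictions. Distributional consistency is taken as a hypothesis, and the rate is $\sqrt n$, although the moment theorem of Nishiyama (2010) for the original estimator permits other rates.

One might expect both restrictions to be removable. A variance is a single number, and the bootstrap could conceivably estimate it correctly while getting the shape of the distribution wrong. Bootstrap standard errors or bias estimates would then be available in irregular problems.

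This paper shows that they are not. We use Kato's conditions with general exponents and a slightly stronger entropy bound, and we add a condition that separates distinct criterion functions. We assume neither differentiability nor the existence of a limit distribution. At the rate $\sqrt n$, if any one of the bootstrap moments covered by Kato's theorem is asymptotically nonrandom, then the contrast is asymptotically linear, its bootstrap distribution is consistent, and so are all of those moments. At any other rate $n^\gamma$, the bootstrap variance of a nondegenerate contrast remains random. We also determine how large the exceptional sets of sample sizes for a moment can be.

Later work on bootstrap moments, such as Cheng (2015) on semiparametric models and Hahn and Liao (2021) on conservative standard errors, also starts from distributional consistency. The converse theorems known to us assume convergence of the whole bootstrap distribution. They include Giné and Zinn (1989) and Mammen (1992) for linear statistics, Beran (1997) for parametric models, and Dümbgen (1993) and Fang and Santos (2019) for directionally differentiable functionals. For M-estimators with a general rate, Cattaneo et al. (2017, Sec. 5.1) argue heuristically that a consistent bootstrap distribution requires a Gaussian limit. Under our conditions, one moment is enough to force this.

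In cube root problems, failure of the bootstrap distribution was studied by Abrevaya and Huang (2005) and Sen et al. (2010). Patra et al. (2018) expected the bootstrap distribution of the maximum score estimator to have no limit in probability. Under the conditions of Section 3.2 we obtain more: for generic contrasts, none of its moments is asymptotically nonrandom.

The main step is a rigidity property of minimizers of Gaussian processes. A constant conditional moment makes the minimizer, along a line, a root of polynomials with entire coefficients. Small noise levels show that this root is itself entire, and large noise levels allow an application of Liouville's theorem. For the first moment, the argument is related to the use of Gaussian smoothing by Hirano and Porter (2012). Our treatment of the centered variance leads to the eikonal equation, as does the finite-dimensional characterization of affine maps by Tehranchi (2017).

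Section 2 contains the theorems and their proofs, and Section 3 the applications.

## 2 Main result

Let $X_1,X_2,\dots$ be independent with law $P$, let $\Theta\subset\mathbb R^d$ be a Borel set, and let $m_\theta(x)$ be jointly measurable. Write $\mathbb P_n$ for the empirical measure and $\mathbb P_n^*$ for the empirical measure of $n$ independent draws from $\mathbb P_n$. Put $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ and $\mathbb G_n^*=\sqrt n(\mathbb P_n^*-\mathbb P_n)$. We suppose that $\mathbb P_nm_\theta$ and $\mathbb P_n^*m_\theta$ have measurable minimizers $\hat\theta_n$ and $\hat\theta_n^*$. A star on $E$, $\mathrm{Var}$ or a law $\mathcal L$ means conditioning on the data, and $\|\cdot\|_\nu$ is the $L_\nu$ norm.

By translating $\Theta$ and subtracting $m_{\theta_0}$, we take the true parameter to be $\theta_0=0$, with $m_0=0$. Let $M(\theta)=Pm_\theta$, and let $\mathcal M_\delta=\{m_\theta:\|\theta\|\le\delta\}$ have measurable envelope $M_\delta$. For a class $\mathcal F$ with envelope $F$, set
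$$J(\eta,\mathcal F)=\sup_Q\int_0^\eta\sqrt{1+\log N(\epsilon\|F\|_{L_2(Q)},\mathcal F,L_2(Q))}\,d\epsilon,$$
where $Q$ runs over finitely discrete probability measures.

Fix $0<\alpha<\kappa$ and $q>2$. Put
$$\gamma=\frac1{2(\kappa-\alpha)},\qquad p=q(\kappa-\alpha),$$
and suppose that $p>2$. With positive constants $c$ and $C$, our conditions are as follows.

**(A1)** $M(\theta)\ge c\|\theta\|^\kappa$ on $\Theta$.

**(A2)** For some $b\ge0$ with $b\gamma<1/2-1/q$, and all $\delta>0$,
$$\|M_\delta\|_2\le C\delta^\alpha,\qquad \|M_\delta\|_q\le C\delta^\alpha(1+\delta^{-b}).$$
Moreover, $\bar J(\eta):=\sup_\delta J(\eta,\mathcal M_\delta)$ is finite and tends to zero as $\eta\downarrow0$.

**(A3)** For every $\epsilon>0$,
$$\liminf_{\delta\downarrow0}\ \inf\{\delta^{-\alpha}\|m_\theta-m_{\tilde\theta}\|_2:\ \|\theta\|,\|\tilde\theta\|\le\delta,\ \|\theta-\tilde\theta\|\ge\epsilon\delta\}>0.$$

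Kato's conditions (i) and (ii) are (A1) and (A2) with $\kappa=2$, $\alpha=1$ and $b=0$, except that he requires only $\bar J(1)<\infty$. Our entropy bound holds under his Lipschitz condition (ii)$'$, and also for VC classes. Condition (A3) plays the role of the nondegenerate increments assumed by Kim and Pollard (1990).

We use Theorem 2.14.1 of van der Vaart and Wellner (1996). It states that, for $\nu\ge1$,
$$\Big\|\sup_{g\in\mathcal F}|\mathbb G_ng|\Big\|_\nu\lesssim\big\|J(\vartheta_n,\mathcal F)(\mathbb P_nF^2)^{1/2}\big\|_\nu,\qquad \vartheta_n^2=\frac{\sup_{g\in\mathcal F}\mathbb P_ng^2}{\mathbb P_nF^2}.\tag{2.1}$$
Conditionally on the data, it also applies to $\mathbb G_n^*$, with $\mathbb P_n^*$ in place of $\mathbb P_n$. Our classes are image admissible Suslin, so the required measurability holds. The first lemma is Kato's argument with general exponents.

**Lemma 2.1** *Under (A1) and (A2), $n^\gamma\hat\theta_n$ and $n^\gamma\hat\theta_n^*$ are bounded in $L_\nu$ for every $\nu<p$.*

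**Proof:** Rosenthal's inequality gives $E(\mathbb P_nF^2)^{q/2}\lesssim\|F\|_2^q+n^{1-q/2}\|F\|_q^q$. Applying it twice gives the same bound for $\mathbb P_n^*$. Hence, by (2.1) and (A2), the variable $Y_\delta=\sup_{\mathcal M_\delta}(|\mathbb G_ng|+|\mathbb G_n^*g|)$ satisfies $\|Y_\delta\|_q\lesssim\delta^\alpha$ for $\delta\ge n^{-\gamma}$.

If either estimator has norm in $(\delta/2,\delta]$, then $Y_\delta\ge c\sqrt n(\delta/2)^\kappa$. For $\delta=2^jn^{-\gamma}$ with $j\ge0$, this has probability $\lesssim2^{-jp}$. Summing over $j$ proves the lemma. $\square$

Fix $v\in\mathbb R^d$ and define
$$T_n=n^\gamma v'\hat\theta_n,\qquad T_n^*=n^\gamma v'(\hat\theta_n^*-\hat\theta_n),\qquad\sigma_n^2=E[T_n^2].$$
With $d_{BL}$ the bounded Lipschitz metric, put
$$\lambda_n=\inf_{\psi\in L_2(P)}\|T_n-\mathbb G_n\psi\|_2,$$
$$\Delta_n=d_{BL}\big(\mathcal L(T_n),N(0,\sigma_n^2)\big)+E\,d_{BL}\big(\mathcal L^*(T_n^*),N(0,\sigma_n^2)\big).$$
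A sequence $Y_n$ is *asymptotically nonrandom* if $Y_n-c_n\to0$ in probability for some constants $c_n$. An integer $r$ is *admissible* if $1\le r<p$ and, in case $\gamma\ge1$, $r$ is even. The value $r=2$ is always admissible.

**Theorem 2.2** *Under (A1)–(A3), the following are equivalent.*

*(a) $E^*[T_n^{*r}]$ is asymptotically nonrandom for some admissible $r$.*

*(b) $\mathrm{Var}^*(T_n^*)$ is asymptotically nonrandom.*

*(c) $\lambda_n\to0$.*

*(d) $\Delta_n\to0$.*

*(e) $E^*[T_n^{*r}]-E[T_n^r]\to0$ in $L_1$ for every integer $1\le r<p$.*

*If $\gamma\ne1/2$, they hold if and only if $\sigma_n\to0$.*

The implication from (a) to (d) can fail along subsequences, and the next theorem says how often. For $\mathcal N\subset\mathbb N$, put $\ell_N(\mathcal N)=\sum_{n\in\mathcal N,\,n\le N}1/n$.

**Theorem 2.3** *(i) Assume (A1)–(A3), and let $E^*[T_n^{*r}]$ be asymptotically nonrandom along $\mathcal N$ for some admissible $r$. Then, for every $\epsilon>0$,*
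$$\ell_N(\{n\in\mathcal N:\lambda_n+\Delta_n>\epsilon\})=o(\log N).$$
*If $\gamma\neq1/2$, the same bound holds for $\{n\in\mathcal N:\sigma_n>\epsilon\}$.*

*(ii) Let $0\le\omega(N)=o(\log N)$. There exist a problem with $d=2$, a bounded Lipschitz criterion and unique minimizers, satisfying (A1)–(A3) with $\kappa=2$, $\alpha=1$, $b=0$ and every $q$, a vector $v$, and an infinite set $\mathcal N$ with $\ell_N(\mathcal N)\ge\omega(N)$ for large $N$, such that along $\mathcal N$:*

- *$E[T_n^2]\to\sigma^2>0$ and $E^*[T_n^{*2}]\to\sigma^2$ in $L_1$;*
- *$T_n$ converges in law to a bounded variable, so that $\liminf\Delta_n>0$;*
- *$d_{BL}(\mathcal L^*(T_n^*),\mathcal L(T_n))$ does not tend to zero in probability.*

**Remark 2.4** The constants in (a) and (b) are not assumed to be the correct ones. Thus, under (A1)–(A3), a bootstrap variance cannot converge to a wrong constant. If it converges to any positive constant, then $\gamma=1/2$, and the Wald interval based on it has the nominal asymptotic coverage.

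For the proofs we introduce the Gaussian problems that arise as subsequential limits. Let $W$ be the isonormal process on a separable Hilbert space $H$, and let $W',W^{(1)},W^{(2)},\dots$ be independent copies. Let $K\subset\mathbb R^d\times\mathbb R\times H$ be a closed set with points $u=(s,\mu,h)$, and put $K_R=K\cap\{\mu\le R\}$. We require three properties.

**(K1)** The set $K$ contains $0$, each $K_R$ is compact, and the components $h$ span a dense subspace of $H$. On $K$ we have $\mu\ge c\|s\|^\kappa$ and $\|h\|\le C\|s\|^\alpha$.

**(K2)** Points of $K$ with the same $h$ have the same $s$.

**(K3)** The process $u\mapsto W(h)$ has a continuous version, and $\|\sup_{K_R}|W|\|_\nu\le C_\nu R^{\alpha/\kappa}$ for all $R>0$ and $\nu\ge1$.

Identify $y\in H$ with the function $u\mapsto\langle y,h\rangle$ on $K$. Let $\mathbb B$ be the closure of $H$ in the norm $\|x\|_{\mathbb B}=\sup_K|x|/(1+\mu)$. By (K3), $W/(1+\mu)$ is an integrable random element of $C_0(K)$. For an orthonormal basis $(e_i)$, the martingale $\sum_{i\le j}W(e_i)e_i$ therefore converges to $W$ almost surely in this norm.

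Thus $W$ is a Gaussian element of $\mathbb B$ with Cameron–Martin space $H$. Its support is all of $\mathbb B$, and
$$E[\phi(W+y)]=E\big[\phi(W)\exp\{W(y)-\|y\|^2/2\}\big],\qquad y\in H.\tag{2.2}$$
The exponentials in (2.2) span a dense subspace of the square integrable functions of $W$. See Bogachev (1998) for these facts.

For $x\in\mathbb B$, let $S(x)$ be the coordinatewise maximum of the $s$-components of the minimizers of $\mu+x$ on $K$. Let $U$ be the set of $x$ for which all minimizers have the same $s$. Put $f=v'S$.

**Lemma 2.5** *(i) The map $S$ is well defined, and $S$ and $U$ are Borel. If $x_j\to x\in U$ and $u_j$ minimizes $\mu+x_j$ up to $o(1)$, then the $s$-component of $u_j$ tends to $S(x)$. In particular, $S$ is continuous at every point of $U$. Also, $0\in U$ and $S(0)=0$.*

*(ii) For all $x\in\mathbb B$ and $t>0$, we have $x+\sqrt tW\in U$ almost surely.*

*(iii) For fixed $x$ and $t_0$, the variables $\|S(\tilde x+\sqrt tW)\|$ with $\|\tilde x-x\|_{\mathbb B}\le1/4$ and $t\le t_0$ are dominated by one variable with all moments finite. Moreover, $\|S(\sqrt tW)\|_\nu\le C_\nu t^\gamma$ for all $t>0$.*

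**Proof:** Part (i): Every $x\in\mathbb B$ is continuous, vanishes at $0$, and is $o(\mu)$ as $\mu\to\infty$. So $|\tilde x|\le\mu/2+C_x$ whenever $\|\tilde x-x\|_{\mathbb B}\le1/4$, and the near minimizers of $\mu+\tilde x$ lie in one compact set. Hence minimizers exist, and every limit point of $(u_j)$ minimizes $\mu+x$. The coordinatewise maximum and minimum over minimizers are therefore semicontinuous, which gives measurability. The assertions at $0$ follow from (K1).

Part (ii): For $x_1\in\mathbb B$, the function $z\mapsto\min_K(\mu+x_1+ze_i)$ is finite and concave. The value of $\langle e_i,h\rangle$ at any minimizer is a supergradient, so it is unique for all but countably many $z$. Condition on $W-W(e_i)e_i$, which is independent of $W(e_i)$. It follows that, almost surely, all minimizers have the same $\langle e_i,h\rangle$ for every $i$. Now apply (K2).

Part (iii): All the minimizers in question satisfy $\mu/2\le C_x+\sqrt{t_0}|W|$. Let $\Lambda$ be the largest value of $\mu$ among points satisfying this inequality. For $R\ge4C_x$ and every $\nu$,
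$$P(R<\Lambda\le2R)\le P\Big(\sqrt{t_0}\sup_{K_{2R}}|W|\ge R/4\Big)\le C_\nu\big(\sqrt{t_0}\,R^{\alpha/\kappa-1}\big)^\nu.$$
Since $\|s\|\lesssim\mu^{1/\kappa}$, the domination follows. For $\tilde x=0$ we may take $C_x=0$, and summing over $R=2^jt_0^{\gamma\kappa}$, $j\ge0$, gives the last bound. $\square$

By this lemma and dominated convergence, $x\mapsto E[f(x+\sqrt tW)^j]$ is continuous on $\mathbb B$ for all $t>0$ and $j\in\mathbb N$.

**Lemma 2.6** *Assume (A1)–(A3). Every sequence of integers tending to infinity has a subsequence $n_k$ for which there is a set $K$, satisfying (K1)–(K3), with the following property. Whenever $n_k/N_k\to t\in(0,\infty)$, the estimators from the sample and from $m$ conditionally independent resamples satisfy*
$$n_k^\gamma\Big(\hat\theta_{N_k},\big(\hat\theta_{N_k}^{*(i)}\big)_{i\le m}\Big)\xrightarrow{d}\Big(S(\sqrt tW),\big(S(\sqrt tW+\sqrt tW^{(i)})\big)_{i\le m}\Big).\tag{2.3}$$

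**Proof:** *Construction of $K$.* Put $\delta_k=n_k^{-\gamma}$ and
$$K^k=\{(\theta/\delta_k,\ \delta_k^{-\kappa}M(\theta),\ \delta_k^{-\alpha}m_\theta):\theta\in\Theta\}\subset\mathbb R^d\times\mathbb R\times L_2(P).$$
The functions $h$ occurring in $K_R^k=K^k\cap\{\mu\le R\}$ belong to $\delta_k^{-\alpha}\mathcal M_{\rho\delta_k}$, where $\rho=(R/c)^{1/\kappa}$. Their $L_2(P)$ entropy integral is $\lesssim R^{\alpha/\kappa}$, uniformly in $k$. This follows from (A2) by approximating $P$ with empirical measures.

We can therefore choose integers $J_1<J_2<\cdots$, not depending on $k$, and points $u_{kj}=(s_{kj},\mu_{kj},h_{kj})$ with $u_{k1}=0$, such that $\{u_{kj}:j\le J_l\}$ is a $1/l$-net in $K_l^k$ for each $l$. Along a diagonal subsequence,
$$s_{kj}\to s_j,\qquad\mu_{kj}\to\mu_j,\qquad Ph_{ki}h_{kj}\to\langle h_i,h_j\rangle,$$
for vectors $h_j$ whose closed span we call $H$. Let $K$ be the closure of the points $u_j=(s_j,\mu_j,h_j)$.

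Every $u_j$ with $\mu_j<l$ is within $1/l$ of one of $u_1,\dots,u_{J_l}$, so each $K_R$ is compact. The rest of (K1) follows from (A1) and (A2), and (K2) follows from (A3). The packing numbers of $\{h_j:\mu_j<2R\}$ are at most the lower limits of those for $K^k_{2R}$. Fatou's lemma and Dudley's entropy bound then give (K3).

For Section 3, we note one more consequence of the nets and compactness: every finite limit of $(s,\mu)$-components of points of $K^k$ is the $(s,\mu)$-component of a point of $K$.

*Convergence of the processes.* Write $N=N_k$ and fix $R$. Let $\mathcal D_k$ be the class of differences of functions occurring in $K^k_R$, with envelope $F_k=1+2\delta_k^{-\alpha}M_{\rho\delta_k}$. Its subclasses have entropy integrals $\lesssim\bar J(\eta)$. By (A2),
$$\|F_k\|_2=O(1),\qquad N^{1-q/2}PF_k^q\to0.\tag{2.4}$$

Choose $\epsilon_k\to0$ such that $PF_k^2I(F_k>\epsilon_k\sqrt N)\to0$. The functions $g^2I(F_k\le\epsilon_k\sqrt N)$, $g\in\mathcal D_k$, have a bounded entropy integral for the envelope $2\epsilon_k\sqrt NF_k$. So (2.1) yields
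$$E\sup_{g\in\mathcal D_k}\big\{|(\mathbb P_N-P)g^2|+|(\mathbb P_N^*-\mathbb P_N)g^2|\big\}\to0.\tag{2.5}$$
Apply (2.1) again, now to $\{g\in\mathcal D_k:\|g\|_2\le\eta\}$. Since $F_k\ge1$, (2.5) gives $\vartheta_N\le\eta+o_P(1)$ for both the sample and the resample. By the Cauchy–Schwarz inequality,
$$\limsup_kE\sup_{g\in\mathcal D_k,\ \|g\|_2\le\eta}\big(|\mathbb G_Ng|+|\mathbb G_N^*g|\big)\lesssim\bar J(2\eta).\tag{2.6}$$

Also $Ph_{kj}=\delta_k^{\kappa-\alpha}\mu_{kj}\to0$. By (2.4) and (2.5), Lyapunov's theorem applies to $\mathbb G_N$ and, conditionally and in probability, to each resample. Hence, jointly for finitely many $i$ and $j$,
$$\mathbb G_Nh_{kj}\xrightarrow dW(h_j),\qquad\mathbb G_N^{*(i)}h_{kj}\xrightarrow dW^{(i)}(h_j).\tag{2.7}$$

*Convergence of the minimizers.* The vector $\hat s_k=\hat\theta_N/\delta_k$ is the first component of a minimizer $\hat u_k$ of $\mathbb Z_k(u)=\mu+\sqrt{n_k/N}\,\mathbb G_Nh$ on $K^k$. It is tight by Lemma 2.1. Its $\mu$-component is then tight by (2.1), because $\mathbb Z_k(\hat u_k)\le0$. Put $\mathbb Z=\mu+\sqrt tW$.

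Let $\hat s_{kl}=s_j$, where $j\le J_l$ is the first index minimizing $\mathbb Z_k(u_{kj})$. By (K2), $\mathbb Z$ almost surely has no ties between points with different $s_j$. So, as $k\to\infty$, $\hat s_{kl}$ converges in law to its analogue for $\mathbb Z$. By Lemma 2.5, that analogue tends to $S(\sqrt tW)$ as $l\to\infty$.

For $z\in\mathbb R^{J_l}$, let $D_{l,\eta}(z)$ be the diameter of $\{s_j:z_j\le\min_iz_i+\eta\}$. This function is upper semicontinuous. Applying (2.6) to $\hat u_k$ and its nearest net point gives
$$\|\hat s_k-\hat s_{kl}\|\le D_{l,\eta}\big((\mathbb Z_k(u_{kj}))_{j\le J_l}\big)+2/l,$$
outside an event whose probability vanishes as $k\to\infty$ and then $l\to\infty$. By Lemma 2.5, $D_{l,\eta}((\mathbb Z(u_j))_{j\le J_l})\to0$ almost surely as $l\to\infty$ and then $\eta\to0$. The portmanteau theorem now gives
$$\lim_l\limsup_kP(\|\hat s_k-\hat s_{kl}\|>\epsilon)=0\quad\text{for every }\epsilon>0.$$

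The same argument applies to the resamples, with $\mathbb G_N+\mathbb G_N^{*(i)}$ in place of $\mathbb G_N$. These finite approximations prove (2.3), jointly with (2.7). $\square$

Define the continuous function $\bar f(y)=E[f(W+y)]$ on $H$.

**Lemma 2.7** *If $\bar f(y)=\bar f(0)+\langle a,y\rangle$ on $H$, then for each $t>0$, almost surely,*
$$f(\sqrt tW)=\sqrt tW(a),\qquad f(W+W')=W(a)+W'(a).$$
*If in addition $\gamma\ne1/2$, then $a=0$.*

**Proof:** By (2.2), the variable $f(W+y)-f(W)-\langle a,y\rangle$ is orthogonal to all the exponentials, so it vanishes almost surely.

Let $x\in U$, and let $y_j\in H$ converge to $x$ in $\mathbb B$. Since $W$ has full support, there are $w_j\to0$ with $f(w_j+y_j)-f(w_j)=\langle a,y_j\rangle$. Continuity of $f$ at $x$ and at $0$ gives $f(x)=\lim_j\langle a,y_j\rangle$. Apply this to the basis expansions of $\sqrt tW$ and $W+W'$.

Finally, Lemma 2.5(iii) gives $\sqrt t\|a\|\lesssim t^\gamma$ for all $t>0$, which proves the last assertion. $\square$

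The next lemma is the core of the proof.

**Lemma 2.8** *Either of the following conditions implies that $\bar f$ is affine.*

*(i) For an admissible $r$ and a countable set $\mathcal T\subset(0,\infty)$ with $\inf\mathcal T=0$ and $\sup\mathcal T=\infty$, the variable*
$$E\big[\{f(\sqrt tW+\sqrt tW')-f(\sqrt tW)\}^r\mid W\big]$$
*is almost surely a constant $c_t$ for each $t\in\mathcal T$.*

*(ii) For each $t\in(0,1]$, the variable $\mathrm{Var}(f(\sqrt tW+\sqrt tW')\mid W)$ is almost surely a constant $c_t$.*

**Proof:** Part (i): Put $Q_t(x,w)=E[\{f(x+\sqrt tW)-w\}^r]-c_t$. This function is jointly continuous, and $Q_t(x,f(x))=0$ for a dense set of $x$. Therefore
$$Q_t(x,f(x))=0\qquad\text{for all }x\in U,\ t\in\mathcal T.\tag{2.8}$$
Taking $x=0$ shows that $|c_t|\lesssim t^{\gamma r}$.

Fix a unit vector $y\in H$. Almost every $x$, under the law of $W$, has two properties. First, by Lemma 2.5(ii) and Fubini's theorem, the set $I=\{z\in\mathbb R:x+zy\in U\}$ has full Lebesgue measure. Second,
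$$\liminf_{t\to\infty,\ t\in\mathcal T}t^{-\gamma}\|f(x+\sqrt tW)\|_{2r}<\infty.\tag{2.9}$$
Indeed, the integral of $\|f(x+\sqrt tW)\|_{2r}^{2r}$ over $x$ is $\lesssim(1+t)^{2r\gamma}$, and Fatou's lemma applies.

Fix such an $x$ and put $\phi(z)=f(x+zy)$. For complex $z$ and $w$, define
$$q_t(z,w)=E\Big[\{f(x+\sqrt tW)-w\}^r\exp\Big(\frac{zW(y)}{\sqrt t}-\frac{z^2}{2t}\Big)\Big]-c_t.$$
This is a polynomial of degree $r$ in $w$. Its leading coefficient is $(-1)^r$, and its other coefficients are entire in $z$. For real $z$, (2.2) gives $q_t(z,w)=Q_t(x+zy,w)$.

We first use small $t$. Let $z\in I$. By (2.8), $\phi(z)$ is a common root of the polynomials $q_t(z,\cdot)$, $t\in\mathcal T$. It is their only common complex root, because Lemma 2.5 gives $q_t(z,w)\to(\phi(z)-w)^r$ as $t\to0$.

Let $\Gamma(z,w)$ be the monic greatest common divisor of the $q_t$, regarded as polynomials in $w$ over the field of meromorphic functions on $\mathbb C$. It divides each $q_t$, and it is a combination, with polynomial coefficients, of finitely many of them. So, for $z$ outside a countable set of poles, the roots of $\Gamma(z,\cdot)$ are exactly the common roots of the $q_t(z,\cdot)$. For all but countably many $z\in I$ we thus have
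$$\Gamma(z,w)=(w-\phi(z))^l,\qquad l=\deg\Gamma\ge1.$$

The coefficient of $w^{l-1}$ shows that $\phi$ agrees at these points with a meromorphic function $g$. By the identity theorem, $q_t(z,g(z))\equiv0$. Every root of a polynomial $w^r+\sum_{j=1}^ra_jw^{r-j}$ satisfies
$$|w|\le2\max_j|a_j|^{1/j}.\tag{2.10}$$
Hence $g$ is locally bounded, and so it is entire. By continuity, $g=\phi$ on all of $I$.

We next use large $t$. For $|z|\le\sqrt t$, the exponential in the definition of $q_t$ has $L_2$ norm $\exp(|z|^2/2t)<2$. The Cauchy–Schwarz inequality and (2.10) give
$$\sup_{|z|\le\sqrt t}|g(z)|\lesssim\|f(x+\sqrt tW)\|_{2r}+|c_t|^{1/r}.$$
By (2.9), the right side is $O(t^\gamma)$ along a sequence $t\to\infty$. Cauchy's estimates show that $g$ is a polynomial of degree at most $2\gamma$. If $\gamma<1$, it is affine.

If $\gamma\ge1$, then $r$ is even. Fix $t\in\mathcal T$. By (2.8), $\|f(x_1+\sqrt tW)-f(x_1)\|_2\le c_t^{1/r}$ for all $x_1\in U$. Suppose that $x_2=x_1+\sqrt ty$ also lies in $U$. Then $E[f(x_2+\sqrt tW)]$ is within $c_t^{1/r}$ of $f(x_2)$ and, by (2.2), within $2c_t^{1/r}$ of $f(x_1)$. So the polynomial $g(z+\sqrt t)-g(z)$ is bounded on $\mathbb R$, and $g$ is again affine.

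For fixed $y$ and real $z$, we have shown that $f(x+zy)+f(x-zy)=2f(x)$ for almost every $x$ under the law of $W$. The same holds under the equivalent law of $W+y_0$, for any $y_0\in H$. Integration gives $\bar f(y_0+zy)+\bar f(y_0-zy)=2\bar f(y_0)$, so $\bar f$ is affine.

Part (ii): By continuity, $\mathrm{Var}(f(x+\sqrt tW))=c_t$ for every $x\in\mathbb B$. For $y\in H$, let $\sum_jf_j$ be the Wiener chaos expansion of $f(y+W)$. Mehler's formula states that
$$E\big[f(y+\sqrt\tau W+\sqrt{1-\tau}\,W')\mid W\big]=\sum_{j\ge0}\tau^{j/2}f_j.$$
Decomposing the variance gives $c_1=c_{1-\tau}+\sum_{j\ge1}\tau^j\|f_j\|_2^2$. Hence $\|f_1\|_2^2=\lim_{\tau\downarrow0}(c_1-c_{1-\tau})/\tau$ does not depend on $y$.

Differentiation in (2.2) shows that $f_1=W(\nabla\bar f(y))$, and that the second derivative of $\bar f$ has norm at most $\sqrt{2c_1}$. So $\nabla\bar f$ is Lipschitz and has a constant norm $\sigma$. We may assume $\sigma>0$, and we finish with the classical argument for the eikonal equation.

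The equation $\dot y=\nabla\bar f(y)/\sigma$ with $y(0)=0$ has a solution for all real times. This curve has unit speed, and the $\sigma$-Lipschitz function $\bar f$ increases along it at rate $\sigma$. It is therefore a line $\tau\mapsto\tau e$ with $\|e\|=1$. For every $y\in H$ we get $|\bar f(y)-\bar f(0)-\sigma\tau|\le\sigma\|y-\tau e\|$. Letting $\tau\to\pm\infty$ yields $\bar f(y)=\bar f(0)+\sigma\langle e,y\rangle$. $\square$

**Proof of Theorem 2.2:** Take $n_k$ and $K$ as in Lemma 2.6. For a finite linear combination $y$ of the $h_j$, let $y_k$ be the same combination of the functions $h_{kj}-Ph_{kj}$.

*Step 1: each of (a), (b) and (c) implies that $\bar f$ is affine.* Assume (a) or (b), and let $n_k/N_k\to t\in(0,\infty)$. According to the case, put
$$\Pi_k=\big(T_{N_k}^{*(1)}\big)^r\qquad\text{or}\qquad\Pi_k=\big(T_{N_k}^{*(1)}-T_{N_k}^{*(2)}\big)^2/2.$$
Let $\Pi_k'$ be a conditionally independent copy. By (2.3), $(\Pi_k,\Pi_k')$ converges in law to a pair $(\Pi,\Pi')$ that is conditionally i.i.d. given $W$ and has all moments finite.

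By Lemma 2.1, $\Pi_k$ is uniformly integrable. So, along a further subsequence, $E^*\Pi_k$ converges in $L_1$ to a constant $c_0$. For bounded continuous $\phi$,
$$E[(\Pi-c_0)\phi(\Pi')]=\lim_kE[(E^*\Pi_k-c_0)\phi(\Pi_k')]=0.$$
Letting $\phi(w)$ run through truncations of $w-c_0$ gives $E[(E[\Pi\mid W]-c_0)^2]=0$. This is the hypothesis of Lemma 2.8 at the level $t$. Every $t$ is obtained from $N_k=\lceil n_k/t\rceil$, so $\bar f$ is affine.

Assume (c), and write $n=n_k$. Choose centered $\psi_k$ with $\|T_n-\mathbb G_n\psi_k\|_2\to0$. They are bounded in $L_2(P)$. So, along a subsequence, $P\psi_ky_k\to\langle a,y\rangle$ for some $a\in H$ and all $y$ as above. By (2.4), $\sqrt n(e^{iy_k/\sqrt n}-1)-iy_k\to0$ in $L_2(P)$. Therefore
$$E\big[(\mathbb G_n\psi_k)e^{i\mathbb G_ny_k}\big]=\sqrt n\,P\big[\psi_k(e^{iy_k/\sqrt n}-1)\big]\big(Pe^{iy_k/\sqrt n}\big)^{n-1}\to i\langle a,y\rangle e^{-\|y\|^2/2}.$$
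The limit equals $E[W(a)e^{iW(y)}]$, while the left side also tends to $E[f(W)e^{iW(y)}]$. Hence $f(W)=W(a)$ almost surely, and (2.2) gives $\bar f(y)=\langle a,y\rangle$.

*Step 2: if $\bar f$ is affine, then $\lambda_{n_k}+\Delta_{n_k}\to0$, and $\sigma_{n_k}\to0$ when $\gamma\ne1/2$.* By Lemmas 2.6 and 2.7,
$$\big(T_{n_k},T_{n_k}^{*(1)},T_{n_k}^{*(2)}\big)\xrightarrow d\big(W(a),W^{(1)}(a),W^{(2)}(a)\big).$$
Uniform integrability gives $\sigma_{n_k}\to\|a\|$, which is zero if $\gamma\ne1/2$. It also gives $\|T_{n_k}-\mathbb G_{n_k}y_k\|_2\to\|a-y\|$, which can be made arbitrarily small. So $\lambda_{n_k}\to0$.

As in Hoeffding (1952), the independence of the two bootstrap limits implies that $E^*\phi(T_{n_k}^*)\to E\phi(W(a))$ in $L_2$ for every bounded continuous $\phi$. Thus $\Delta_{n_k}\to0$.

*Step 3: conclusion.* Every sequence has a subsequence to which Steps 1 and 2 apply. So each of (a), (b) and (c) implies (c) and (d), and also $\sigma_n\to0$ when $\gamma\ne1/2$. Conversely, $\sigma_n\to0$ implies (c).

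Under (d), the conditional expectation of a truncated power of $T_n^*$ and the expectation of the same function of $T_n$ differ by $o(1)$ in $L_1$. Lemma 2.1 makes the truncation error uniformly small, and (e) follows. Finally, (e) implies (a) and (b). $\square$

**Proof of Theorem 2.3:** Part (i): Let $\mathcal E$ be one of the two sets, and suppose that the bound fails. Each dyadic block contributes at most one to $\ell_N$. So $A=\{j:\mathcal E\cap[2^j,2^{j+1})\ne\emptyset\}$ has upper density $\rho>0$. Choose integers $L_l$ with $\sum_{l\ge1}2l/L_l<\rho$.

Call $j\in A$ *$l$-isolated* if $A$ misses $[j+l,j+L_l]$ or $[j-L_l,j-l]$. Any $L_l$ consecutive integers contain at most $2l$ such points. Hence there are $j_k\to\infty$ in $A$ that are not $l$-isolated for any $l\le k$.

Choose $n_k\in\mathcal E$ in the block $j_k$. For $l\le k$ there are $N_k^{\pm l}\in\mathcal E$ with
$$\pm\log_2(n_k/N_k^{\pm l})\in[l-1,L_l+1].$$
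Pass to a subsequence along which Lemma 2.6 applies and every ratio $n_k/N_k^{\pm l}$ converges. The limits form a countable set $\mathcal T\subset(0,\infty)$ with infimum $0$ and supremum $\infty$. Step 1 above verifies the hypothesis of Lemma 2.8(i) on $\mathcal T$. Step 2 then contradicts $n_k\in\mathcal E$.

Part (ii): We first construct a nonlinear solution of (2.8) at a single noise level. Let $\xi$ and $\xi'$ be independent standard normal variables, and put $\mathsf Pg(x)=E[g(x+\xi)]$. If $g$ is bounded with period $2$ and average $\langle g\rangle$, the Fourier series of the periodized normal density gives
$$\|\mathsf Pg-\langle g\rangle\|_\infty\le\epsilon_0\|g\|_\infty,\qquad\epsilon_0=2\sum_{j\ge1}e^{-\pi^2j^2/2}<1/60.$$

Let $\varsigma(x)=(-1)^{\lfloor x+1/2\rfloor}$. On the complete space of Borel functions with $g(x+1)=-g(x)$ and $\sup|g|\le2$, define
$$\Psi g=\mathsf Pg+\varsigma\sqrt{1+\langle g^2\rangle-\mathsf P(g^2)+(\mathsf Pg)^2}.$$
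The radicand has period $1$ and differs from $1$ by at most $4\epsilon_0+4\epsilon_0^2<0.07$. So $\Psi$ maps the space into itself, and $\|\Psi g-\varsigma\|_\infty<0.1$. Its Lipschitz constant is at most $\epsilon_0+(4\epsilon_0+4\epsilon_0^2)/(2\sqrt{0.93})<1$.

Let $g$ be its fixed point, and put $f_0=g-g(0)$. Squaring the expression for $g-\mathsf Pg$ gives
$$E[\{f_0(x+\xi)-f_0(x)\}^2]=1+\langle g^2\rangle=:\sigma^2\qquad\text{for all }x.\tag{2.11}$$
The function $f_0$ is bounded and has a bounded derivative off the half-integers. Its variation on $[-x,x]$ is therefore $\lesssim x$ for all $x>0$.

We next choose the sample sizes. Let $w(N)=1/\log N+\sup_{N'\ge N}\omega(N')/\log N'$, which decreases to zero. Starting from $n_1=3$, set
$$\epsilon_k=w(n_k)^{1/3},\qquad n_{k+1}=\lceil n_ke^{1/\epsilon_k}\rceil,\qquad\mathcal N=\mathbb N\cap\bigcup_k[n_k,(1+\epsilon_k)n_k].$$
The $k$th interval contributes asymptotically $\epsilon_k\sim\epsilon_k^2\log(n_{k+1}/n_k)$ to $\ell_N(\mathcal N)$. Also $\log n_{k+1}\sim\log n_k$, because $1/\epsilon_k\le(\log n_k)^{1/3}$. Hence, for large $N$,
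$$\ell_N(\mathcal N)\ge(1-o(1))\,w(N)^{2/3}\log N\ge\omega(N).$$

We now build the estimator. Put $\delta_k=n_k^{-1/2}$, $\rho_1=1$, and $\rho_k=(\delta_{k-1}\delta_k)^{1/2}$ for $k\ge2$. Define $\varphi(0)=0$ and
$$\varphi(y)=\delta_kf_0(y/\delta_k)\qquad\text{for }\rho_{k+1}<|y|\le\rho_k.$$
The jumps at $\pm\rho_k$ are $O(\rho_k)$, and $\rho_{k+1}/\rho_k\to0$. So the variation of $\varphi$ on $[-y,y]$ is $\lesssim y$.

Let $\chi(y)=y+\mathrm{sgn}(y)V(y)$, where $V(y)$ is the variation of $\varphi$ between $0$ and $y$. Then $|\chi(y)|\lesssim|y|$, and
$$\chi(y)-\chi(\tilde y)\ge y-\tilde y+|\varphi(y)-\varphi(\tilde y)|\qquad\text{for }y>\tilde y.\tag{2.12}$$
In particular, $\Xi(y)=\int_0^y\chi$ is strictly convex. Let $X=\pm1$ with equal probabilities, and define
$$\Theta=\{\theta(y)=(\chi(y),\varphi(y))':|y|\le1\},\qquad m_{\theta(y)}(x)=(y-x)\chi(y)-\Xi(y).$$
By strict convexity, $\mathbb P_nm_{\theta(y)}\ge-\Xi(\bar X_n)$, with equality only at $y=\bar X_n$. So $\hat\theta_n=\theta(\bar X_n)$, and likewise $\hat\theta_n^*=\theta(\bar X_n^*)$.

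We check the conditions. First, $M(\theta(y))=\int_0^y\{\chi(y)-\chi(z)\}\,dz\ge y^2/2$, which gives (A1). Second, $M(\theta)=\sup_{|z|\le1}\{z\theta_1-\Xi(z)\}$ is $1$-Lipschitz. So $m_\theta=M(\theta)-x\theta_1$ is $2$-Lipschitz in $\theta$, which gives (A2). Third, (2.12) gives $\|m_\theta-m_{\tilde\theta}\|_2\ge|\theta_1-\tilde\theta_1|\ge\|\theta-\tilde\theta\|/\sqrt2$, and hence (A3).

Take $v=(0,1)'$. Since $\rho_{k+1}/\delta_k\to0$ and $\rho_k/\delta_k\to\infty$, along $\mathcal N$ we have
$$(T_n,T_n^*)\xrightarrow d\big(f_0(\xi),\ f_0(\xi+\xi')-f_0(\xi)\big).$$
This holds jointly for two resamples, with independent copies of $\xi'$, and all moments converge by Lemma 2.1. By (2.11), $E[T_n^2]\to\sigma^2$ and
$$E\big[(E^*[T_n^{*2}]-\sigma^2)^2\big]=E\big[\{(T_n^{*(1)})^2-\sigma^2\}\{(T_n^{*(2)})^2-\sigma^2\}\big]\to0.$$
Finally, $f_0\le0.2$, whereas $f_0(\xi+\xi')-f_0(\xi)\ge1.8$ with positive probability. So $T_n$ and $T_n^*$ have different unconditional limit laws, and the bootstrap distribution is inconsistent. $\square$

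We close the section with two comments on the conditions. First, (A3) cannot be omitted. Take $X=\pm1$ as above, $m_\theta(x)=\theta_1^2/2-x\theta_1$ and $\Theta=\{\theta:|\theta_2|\le C|\theta_1|\le C\}$ with $C$ large. Then (A1) and (A2) hold, and $(\bar X_n,n^{-1/2}f_0(\sqrt n\bar X_n))'$ is a minimizer. If the same rule is applied to the resample, the three conclusions of Theorem 2.3(ii) hold with $\mathcal N=\mathbb N$.

Second, asymptotic normality alone cannot be added to the list in Theorem 2.2. Identify $\Theta=\mathbb R^2$ with $\mathbb C$, let $X\sim N(0,I_2)$, and put $m_\theta(x)=|\theta|^2/2-\langle x,\theta|\theta|^{-i}\rangle$. The map $\theta\mapsto\theta|\theta|^{-i}$ is bi-Lipschitz, so (A1)–(A3) hold with $\gamma=1/2$. The estimator $\bar X_n|\bar X_n|^i$ is exactly $N(0,I_2/n)$. By Step 2, condition (a) would make $T_n$ asymptotically a linear function of $\sqrt n\bar X_n$, and for $v\neq0$ it is not. Thus every bootstrap moment of every nonzero contrast is inconsistent.

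## 3 Applications

### 3.1 Quantile regression

Let $X=(Y,Z)$, let $\rho_\tau(u)=\{\tau-I(u\le0)\}u$ with $0<\tau<1$, and put
$$m_\beta=\rho_\tau(Y-Z'\beta)-\rho_\tau(Y-Z'\beta_0),\qquad\beta\in\mathcal B.$$
Write $M(\beta)=Pm_\beta$, $B=\tau(1-\tau)E[ZZ']$ and $\hat C_n^*=nE^*[(\hat\beta_n^*-\hat\beta_n)(\hat\beta_n^*-\hat\beta_n)']$.

Kato's Corollary 3.1 assumes distributional consistency and a bounded continuous conditional density. We can identify exactly what is needed in their place. Suppose that:

**(R1)** $\mathcal B$ is compact and convex, with $\beta_0$ in its interior.

**(R2)** $E\|Z\|^q<\infty$ for some $q>2$, and $B$ is nonsingular.

**(R3)** $P(Y\le Z'\beta_0\mid Z)=\tau$, $P(Y=Z'\beta_0)=0$, and $M(\beta)\ge c\|\beta-\beta_0\|^2$ on $\mathcal B$.

**Corollary 3.1** *Under (R1)–(R3), $\hat C_n^*$ converges in probability to a constant nonsingular matrix $\Sigma$ if and only if*
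$$M(\beta_0+u)=u'Au/2+o(\|u\|^2)\tag{3.1}$$
*for a positive definite matrix $A$. In that case $\Sigma=A^{-1}BA^{-1}$.*

The sufficiency of (3.1) is in line with the theory of convex M-estimation (Niemiro, 1992). The point of the corollary is its necessity.

**Proof:** Conditions (A1) and (A2) hold with $\kappa=2$, $\alpha=1$ and $M_\delta=\delta\|Z\|$. Put $\dot m=-Z\{\tau-I(Y\le Z'\beta_0)\}$. For $\beta$ and $\tilde\beta$ within $\delta$ of $\beta_0$,
$$|m_\beta-m_{\tilde\beta}-(\beta-\tilde\beta)'\dot m|\le\|\beta-\tilde\beta\|\,\|Z\|\,I(|Y-Z'\beta_0|\le\delta\|Z\|).$$
The right side has $L_2$ norm $o(1)\|\beta-\tilde\beta\|$ as $\delta\to0$. This gives (A3). It also shows that, in every limit problem, $W(h)=-\zeta's$ with $\zeta\sim N(0,B)$.

Let $\mu_n(s)=nM(\beta_0+s/\sqrt n)$, extended by $+\infty$, and let $\Phi_n(y)=\sup_s\{y's-\mu_n(s)\}$. By (R3) and the construction of $K$,
$$\Phi_{n_k}(y)\to\Phi(y):=\max_K(y's-\mu).$$
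Moreover, $S(W)=\nabla\Phi(\zeta)$ almost surely.

Suppose that $\hat C_n^*\to\Sigma$. The proof of Theorem 2.2, applied to each coordinate, gives $\nabla\Phi(\zeta)=L\zeta$ almost surely, for a matrix $L$ with $LBL'=\Sigma$. Since $\Phi$ is convex and $\Phi(0)=0$, the matrix $L$ is symmetric and positive definite, and $\Phi(y)=y'Ly/2$. The equation $(B^{1/2}LB^{1/2})^2=B^{1/2}\Sigma B^{1/2}$ determines $L$. So $\Phi_n(y)\to y'Ly/2$ along the full sequence.

For closed convex functions with an everywhere finite limit, pointwise convergence, locally uniform convergence and epi-convergence coincide, and conjugation preserves epi-convergence (Rockafellar and Wets, 1998, Theorems 7.17 and 11.34). Hence $\mu_n(s)\to s'L^{-1}s/2$ locally uniformly, which is (3.1) with $A=L^{-1}$.

Conversely, (3.1) gives $S(W)=A^{-1}\zeta$ in every limit problem. Step 2 of the proof of Theorem 2.2 and statement (e) then give $v'\hat C_n^*v\to v'A^{-1}BA^{-1}v$ for every $v$. $\square$

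### 3.2 Other rates and the maximum score estimator

When $\gamma\ne1/2$, Theorem 2.2 leaves only degenerate contrasts. If the exponent $\kappa$ is attained, such contrasts are exceptional.

**Corollary 3.2** *Assume (A1)–(A3) with $\gamma\ne1/2$. Suppose that $M(\theta_k)=O(\|\theta_k\|^\kappa)$ for some nonzero $\theta_k\to0$ in $\Theta$. Then, for all $v$ outside a proper linear subspace, neither $\mathrm{Var}^*(T_n^*)$ nor any $E^*[T_n^{*r}]$ with admissible $r$ is asymptotically nonrandom.*

**Proof:** The vectors $v$ for which $\sigma_n\to0$ form a linear subspace, and it suffices to show that it is proper. Apply Lemma 2.6 to $n_k=\lceil\|\theta_k\|^{-1/\gamma}\rceil$. The resulting $K$ contains a point with $\|s\|=1$, and this point has $h\ne0$ by (K2). So $\min_K(\mu+W)<0$ with positive probability. On that event the minimizer has $h\ne0$, and $S(W)\ne0$ by (K1). By (2.3), some coordinate is not degenerate. $\square$

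For an example, let $Y\in\{0,1\}$, let $(V,Z)\in\mathbb R\times\mathbb R^d$ be regressors, and consider the maximum score criterion $-(2Y-1)I(V+Z'\theta\ge0)$. Put $D=V+Z'\theta_0$, and assume that:

- $\Theta$ is bounded, with $\theta_0$ in its interior;
- $Z$ is bounded, and $E[ZZ']$ is nonsingular;
- the conditional density of $D$ given $Z$ is at most $C$, and at least $c$ on $[-c,c]$;
- $c\min(|D|,1)\le\mathrm{sgn}(D)\,E[2Y-1\mid D,Z]\le C|D|$.

Then $M(\theta)$ is the integral of $|E[2Y-1\mid D,Z]|$ over the event that $D$ lies between $0$ and $-Z'(\theta-\theta_0)$. So $M(\theta)\asymp\|\theta-\theta_0\|^2$. Similarly, $\|m_\theta-m_{\tilde\theta}\|_2^2\asymp\|\theta-\tilde\theta\|$ near $\theta_0$. The classes $\mathcal M_\delta$ are VC classes of bounded index with envelopes $I(|D|\le\delta\|Z\|)$. Hence (A1)–(A3) hold for every $q>2$, with $\kappa=2$, $\alpha=1/2$, $\gamma=1/3$ and $b=1/2-1/q$.

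By Corollary 3.2, for every $v$ outside a proper subspace, none of the conditional moments of $n^{1/3}v'(\hat\theta_n^*-\hat\theta_n)$ is asymptotically nonrandom, and neither is its conditional variance. No deterministic correction factor can therefore make the bootstrap variance consistent. By Lemma 2.1, it also follows that the bootstrap distribution has no nonrandom weak limit in probability, as Patra et al. (2018) anticipated.
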